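# What Minimum Distance Guarantees on the Binary Symmetric Channel: Worst-Case Error Exponent and Deterministic K-Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabbabi, Salariseddigh, Deppe and Boche showed that a greedy codebook of length $n$ and minimum distance $\beta n$ supports deterministic K-identification (DKI) over the binary symmetric channel (BSC) with $K=e^{\kappa n}$ targets, for $\kappa$ of order $\beta^2$. We determine how far such a guarantee can be pushed. Let $\mathsf B$ and $\mathsf C$ be the Bhattacharyya distance and the Shannon capacity of the channel.

We prove that the average maximum-likelihood error of *every* binary code with $M$ words and minimum distance $d$ obeys the Gallager bound of the orthogonal code. When the length is unrestricted, this gives the exact worst-case error exponent. Decoding is guaranteed up to $\ln M\approx(\mathsf B+\mathsf C)d$ and no further, whereas the union bound stops at $\mathsf Bd$.

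It follows that every codebook of distance $\beta n$ supports all $\kappa<(\mathsf B+\mathsf C)\beta$ if the decoding sets may depend on the target set. Unions of fixed decoding sets support all $\kappa<\mathsf B\beta$. We construct greedy codebooks showing that neither constant can be improved as $\beta\to0$.

**Keywords:** deterministic K-identification, binary symmetric channel, minimum distance, error exponent, orthogonal codes.

## 1 Introduction

In an event-triggered system, a receiver often needs only a yes-or-no answer about the transmitted message. In identification [2, 3], it asks whether one given message was sent. In Ahlswede's K-identification [4], it asks whether the message lies in a set of $K$ targets that the sender does not know.

Dabbabi, Salariseddigh, Deppe and Boche [1] showed that a deterministic encoder on the BSC can serve exponentially many targets. Their codebook is an arbitrary maximal packing, and their error analysis uses only its minimum distance. The result therefore applies to any off-the-shelf error-correcting code.

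We ask how many targets minimum distance really guarantees. The answer depends on a basic question about message transmission: how few codewords at mutual distance $d$ can make maximum-likelihood (ML) decoding fail?

### 1.1 Previous Results

For crossover probability $\varepsilon$ and small relative distance $\beta$, the range of target rates stated in [1] is, in nats,
$$
\kappa<D\big(\varepsilon+\beta(\tfrac12-\varepsilon)\,\big\|\,\varepsilon\big)=\frac{(1-2\varepsilon)^2}{8\varepsilon(1-\varepsilon)}\beta^2+O(\beta^3). \tag{1}
$$
The journal version [5] gives inner and outer bounds on the DKI capacity region. For $K=1$, the relation between distance and reliability is studied in [6].

For transmission, the union–Bhattacharyya bound gives error at most $Me^{-d\mathsf B}$. We know of no better exponent in terms of $M$ and $d$ alone. Poltyrev's refinement [7] also uses the length and the distance distribution. Kougang-Yombi and Hązła [8] study the noise level that a given *relative* distance guarantees.

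For equal-energy signals in Gaussian noise, Slepian's inequality [9] makes the error monotone in the pairwise correlations. Our Theorem 1 is a substitute for this comparison on the BSC, at the level of exponents. The performance of orthogonal codes themselves is classical [10, 11]. The new statement is that no code has a worse exponent.

### 1.2 Contributions

◇ **A Gallager bound for every code.** We bound the average ML error in terms of $M$ and $d$ only. The exponent is exact for the worst code of unrestricted length. It strictly improves the union bound whenever $\mathsf B/2<(\ln M)/d<\mathsf B+\mathsf C$.

◇ **A linear target rate.** The codebooks of [1] support every $\kappa<(\mathsf B+\mathsf C)\beta$ with target-dependent decoding sets. For $\varepsilon=0.1$ and $\beta=0.01$, this is $8.8\cdot10^{-3}$, against $8.8\cdot10^{-5}$ in (1).

◇ **Matching examples.** As $\beta\to0$, the target rate guaranteed for all greedy codebooks is $(\mathsf B+\mathsf C+o(1))\beta$. For union decoders it is $(\mathsf B+o(1))\beta$. A remark in [1] suggests that union decoding may carry a penalty. For this guarantee it does, and the penalty per unit of distance tends to the Shannon capacity.

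◇ **Technique.** We represent the error event by a symmetric coupling of two confusable codewords and reduce the bound to an information inequality for three bits. Changing measure and then single-letterizing is a known method for strong converses [12]. The coupling and the three-bit inequality are the new ingredients here.

### 1.3 Organization

Section 2 gives the model and definitions. Section 3 states and proves the results, and Section 4 lists what remains open. The appendices prove the three-bit inequality.

### 1.4 Notations

Logarithms are natural. We write $H$, $I$ and $D$ for entropy, mutual information and divergence; numerical arguments denote Bernoulli laws. Hamming distance is $d_{\rm H}$, addition modulo two is $\oplus$, and $[\![M]\!]=\{1,\dots,M\}$. We put $\Lambda(x)=\ln\cosh x$ and $x_+=\max\{x,0\}$.

## 2 System Model and Preliminaries

### 2.1 System Model

Fix $0<\varepsilon<\frac12$. The channel $W^n$ maps $\mathbf x$ to $\mathbf x\oplus\mathbf Z$, where $\mathbf Z$ has independent Bernoulli$(\varepsilon)$ entries. Put $h=\frac12\ln\frac{1-\varepsilon}{\varepsilon}$. If bits are written as signs, then $W(y|x)=e^{hxy}/(2\cosh h)$. Define
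$$
\mathsf B=-\ln\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)=\Lambda(h),\qquad \mathsf C=\ln2-H(\varepsilon).
$$
Then $\mathsf B+\mathsf C=h\tanh h=\frac12D(1-\varepsilon\|\varepsilon)$. For $0\le\rho\le1$, let
$$
E(\rho)=\frac{1+\rho}{2}\Big[\Lambda(h)-\Lambda\Big(\frac{1-\rho}{1+\rho}h\Big)\Big]
=\frac12\min_{0\le p\le1}\big[D(p\|1-\varepsilon)+\rho D(p\|\varepsilon)\big]. \tag{2}
$$
The second equality is the Gibbs variational principle. We have $E(0)=0$, $E'(0)=\mathsf B+\mathsf C$, $E(1)=\mathsf B$ and $E'(1)=\mathsf B/2$.

### 2.2 Message Transmission Coding for the BSC

**Definition 1.** The average ML error of a codebook $\mathcal C=\{\mathbf c_1,\dots,\mathbf c_M\}\subseteq\{0,1\}^n$ is
$$
P_e(\mathcal C)=\frac1M\sum_{\mathbf y}\Big[\sum_iW^n(\mathbf y|\mathbf c_i)-\max_iW^n(\mathbf y|\mathbf c_i)\Big]. \tag{3}
$$
Let $P^*(M,d)$ be its supremum over all lengths and all codebooks with $M$ words and minimum distance at least $d$.

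### 2.3 DKI Coding for the BSC

**Definition 2.** A $(K,e_1,e_2)$-*decoder* for $\mathcal C$ assigns to every $K$-element set $\mathbb K\subseteq[\![M]\!]$ a set $\mathscr T_{\mathbb K}\subseteq\{0,1\}^n$ such that
$$
W^n(\mathscr T_{\mathbb K}|\mathbf c_i)\ge1-e_1\quad(i\in\mathbb K),\qquad W^n(\mathscr T_{\mathbb K}|\mathbf c_i)\le e_2\quad(i\notin\mathbb K).
$$
It is a *union decoder* if $\mathscr T_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathbb T_j$ for sets $\mathbb T_j$ that do not depend on $\mathbb K$.

General decoders are those of [4]. The decoder in [1] is a union decoder.

**Definition 3.** Let $0<A\le1$ and $0<\beta<\frac12$. A *greedy codebook* is an inclusion-maximal set of words of weight at most $nA$ whose pairwise distances exceed $\beta n$.

The *guaranteed target rate* $\kappa^*(A,\beta)$ is the supremum of all $\kappa$ with the following property. For all $e_1,e_2>0$ and all large $n$, every greedy codebook has a $(K,e_1,e_2)$-decoder for every $K\le e^{\kappa n}$. Allowing only union decoders defines $\kappa^*_\cup(A,\beta)$.

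Greedy codebooks are exactly the possible outputs of the exhaustion procedure in [1]. By Gilbert's covering argument, as in [1], their size satisfies
$$
\ln M\ge n\big[H(\min\{A,\tfrac12\})-H(\beta)\big]-o(n). \tag{4}
$$

## 3 Minimum-Distance Guarantees for the BSC

### 3.1 Main Results

**Theorem 1.** *Let $0<\varepsilon<\frac12$.*

*(a) Every binary codebook with $M$ words and minimum distance at least $d$ satisfies*
$$
P_e(\mathcal C)\le M^\rho e^{-dE(\rho)}\qquad\text{for all }0\le\rho\le1. \tag{5}
$$

*(b) For every $r>0$,*
$$
\lim_{d\to\infty}-\frac1d\ln P^*(\lceil e^{rd}\rceil,d)=\max_{0\le\rho\le1}\,[E(\rho)-\rho r].
$$
*Orthogonal codes attain this exponent. It is positive for $r<\mathsf B+\mathsf C$, while $P^*(\lceil e^{rd}\rceil,d)\to1$ for $r>\mathsf B+\mathsf C$.*

**Theorem 2.** *Let $0<\varepsilon<\frac12$ and $0<A\le1$.*

*(a) For every $0<\beta<\frac12$,*
$$
\kappa^*(A,\beta)\ge(\mathsf B+\mathsf C)\beta,\qquad \kappa^*_\cup(A,\beta)\ge\mathsf B\beta.
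$$
*The same guarantees hold for all codebooks of distance at least $\beta n$, greedy or not.*

*(b) For every $\eta\in(0,1)$ there is $\beta_0>0$ such that, for each fixed $\beta<\beta_0$, the following hold as $n\to\infty$.*

- *There are greedy codebooks on which every decoder with $K=\lfloor e^{(1+\eta)(\mathsf B+\mathsf C)\beta n}\rfloor$ has $e_1+e_2\ge1-o(1)$.*
- *There are greedy codebooks on which every union decoder with $K=\lfloor e^{(1+\eta)\mathsf B\beta n}\rfloor$ has $e_1+2e_2\ge1-o(1)$.*

*Consequently,*
$$
\lim_{\beta\to0}\frac{\kappa^*(A,\beta)}{\beta}=\mathsf B+\mathsf C,\qquad \lim_{\beta\to0}\frac{\kappa^*_\cup(A,\beta)}{\beta}=\mathsf B.
$$

Parts (a) are proved in Section 3.2 and parts (b) in Section 3.3.

### 3.2 Lower Bound (Achievability Proof)

The proof has two steps.

- **Step 1:** We derive (5) from an inequality for three bits.
- **Step 2:** We apply (5) to all small subcodes and turn the result into a DKI decoder.

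#### The Transmission Bound

Fix $0<\rho<1$ and put
$$
a_0=\frac{\rho(1-\rho)}2,\qquad a_1=1-\rho^2,\qquad a_2=\frac{\rho(1+\rho)}2.
$$
These weights satisfy
$$
a_0+a_2=\rho,\qquad a_2-a_0=\rho^2,\qquad a_1+a_2=1+a_0,\qquad a_1>a_0.
$$
Call a law $Q$ of $(X,X',Y)$ *symmetric* if exchanging $X$ and $X'$ leaves it unchanged. Define
$$
\begin{aligned}
F(Q)&=D(Q_{Y|X}\|W|Q_X)+a_2I(X';Y|X)+a_0I(X;Y)\\
&=-\mathbb E\ln W(Y|X)+a_0H(Y)-a_1H(Y|X)-a_2H(Y|X,X').
\end{aligned} \tag{6}
$$
For words of length $n$, define $F_n$ in the same way with $W^n$.

**Lemma 1.** *Every symmetric law of three bits satisfies $F(Q)\ge E(\rho)\,Q(X\ne X')$.*

The proof is in Appendix A.

*Proof of Theorem 1(a).* We may assume $M\ge2$, so that $P_e>0$. By continuity we may also assume $0<\rho<1$.

For each $\mathbf y$, list the codewords as $\mathbf c_{(1)},\dots,\mathbf c_{(M)}$ so that the likelihoods $w_k=W^n(\mathbf y|\mathbf c_{(k)})$ are nonincreasing. For $2\le k\le M$, set
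$$
Q(\mathbf c_{(k-1)},\mathbf c_{(k)},\mathbf y)=Q(\mathbf c_{(k)},\mathbf c_{(k-1)},\mathbf y)=\frac{w_k}{2MP_e}.
$$
By (3), this is a symmetric probability law of a triple $(\mathbf X,\mathbf X',\mathbf Y)$, and $d_{\rm H}(\mathbf X,\mathbf X')\ge d$ always.

Since $w_{k+1}\le w_k$, its marginal satisfies $Q(\mathbf c,\mathbf y)\le W^n(\mathbf y|\mathbf c)/(MP_e)$. With $U$ the uniform law on $\mathcal C$, it follows that
$$
D(Q_{\mathbf Y|\mathbf X}\|W^n|Q_{\mathbf X})\le D(Q_{\mathbf X\mathbf Y}\|U\times W^n)\le-\ln P_e.
$$
Both mutual informations in (6) are at most $\ln M$. Hence
$$
F_n(Q)\le-\ln P_e+\rho\ln M. \tag{7}
$$

In the other direction, the chain rule gives
$$
\begin{gathered}
H(\mathbf Y)=\sum_tH(Y_t|Y^{t-1}),\qquad H(\mathbf Y|\mathbf X)\le\sum_tH(Y_t|X_t,Y^{t-1}),\\
H(\mathbf Y|\mathbf X,\mathbf X')\le\sum_tH(Y_t|X_t,X'_t,Y^{t-1}).
\end{gathered}
$$
The conditional law of $(X_t,X'_t,Y_t)$ given $Y^{t-1}$ is symmetric. The second line of (6) and Lemma 1 therefore give
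$$
F_n(Q)\ge\sum_t\mathbb E\,F\big(Q_{X_tX'_tY_t|Y^{t-1}}\big)\ge E(\rho)\sum_tQ(X_t\ne X'_t)\ge dE(\rho).
$$
Together with (7), this proves (5). ∎

We now prove Theorem 2(a).

#### Codebook and Encoding

Take any codebook of minimum distance $d\ge\beta n$. Message $i$ is sent as $\mathbf c_i$.

#### Decoding

Define the shells
$$
\mathbb T_i=\{\mathbf y:|d_{\rm H}(\mathbf y,\mathbf c_i)-n\varepsilon|\le n^{2/3}\}.
$$
By Hoeffding's inequality, $W^n(\mathbb T_i^c|\mathbf c_i)\le\delta:=2\exp(-2n^{1/3})$. On $\mathbb T_i\cap\mathbb T_j$, the likelihoods of $\mathbf c_i$ and $\mathbf c_j$ differ by a factor of at most $\Gamma:=\exp(4hn^{2/3})$. The union decoder uses these shells directly.

For the general decoder, define the overlap of a message $i$ with a set $S$ of messages by
$$
\operatorname{ov}(i,S)=W^n\Big(\mathbb T_i\cap\bigcup_{j\in S\setminus\{i\}}\mathbb T_j\,\Big|\,\mathbf c_i\Big).
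$$
Put $\gamma=2\Gamma(2K)^\rho e^{-dE(\rho)}$. We claim that
$$
\sum_{i\in S}\operatorname{ov}(i,S)\le\gamma|S|\qquad\text{whenever }|S|\le2K. \tag{8}
$$
Only outputs lying in at least two shells of $S$ contribute to the left side. Suppose the likelihoods belonging to those shells are $w_1\ge w_2\ge\cdots$. Then $w_1\le\Gamma w_2$, so the contribution is at most $2\Gamma\sum_{k\ge2}w_k$. This last sum is at most the bracket in (3) for the subcode $S$. Summing over outputs gives $2\Gamma|S|P_e(S)$, and (5) yields (8).

Given $\mathbb K$, we use the closure argument familiar from expander-based membership schemes [13].

1. Start with $S=\mathbb K$. While some $i\notin S$ has $\operatorname{ov}(i,S)>2\gamma$, add it to $S$. Overlaps only grow as $S$ grows, so $K$ additions would contradict (8). The process therefore stops with $|S|<2K$.
2. By (8), some member of $S$ has overlap at most $\gamma$ with $S$. Place it last and repeat on the remaining members. This orders $S$ so that each member has overlap at most $\gamma$ with its predecessors.
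3. For $i\in S$, let $\mathbb D_i$ be $\mathbb T_i$ with the shells of its predecessors removed. Put $\mathscr T_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathbb D_j$.

#### Error Analysis

The sets $\mathbb D_i$ are disjoint, and $W^n(\mathbb D_i|\mathbf c_i)\ge1-\delta-\gamma$. Thus every $i\in S$ is classified correctly with probability at least $1-\delta-\gamma$. For $i\notin S$, the stopping rule gives $W^n(\mathscr T_{\mathbb K}|\mathbf c_i)\le\delta+2\gamma$. We have constructed a $(K,\delta+\gamma,\delta+2\gamma)$-decoder.

Let $K\le e^{\kappa n}$ with $\kappa<(\mathsf B+\mathsf C)\beta$. Since $E'(0)=\mathsf B+\mathsf C$, some $\rho>0$ satisfies $\rho\kappa<\beta E(\rho)$. For this $\rho$, both $\gamma$ and $\delta$ tend to zero.

The union decoder has type I error at most $\delta$. For $i\ne j$,
$$
W^n(\mathbb T_i\cap\mathbb T_j|\mathbf c_i)\le\sqrt\Gamma\sum_{\mathbf y}\sqrt{W^n(\mathbf y|\mathbf c_i)W^n(\mathbf y|\mathbf c_j)}\le\sqrt\Gamma\,e^{-d\mathsf B}.
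$$
Its type II error is therefore at most $\delta+K\sqrt\Gamma e^{-d\mathsf B}$, which vanishes for $\kappa<\mathsf B\beta$. ∎

### 3.3 Upper Bound (Converse Proof)

We give one construction for each of the three claims.

#### ▷ Case 1: Message Transmission

Let $M=\lceil e^{rd}\rceil$ and $\ell=\lceil d/2\rceil$. The orthogonal code consists of $M$ words of weight $\ell$ with disjoint supports. We include its classical analysis for completeness.

Suppose $\mathbf c_1$ is sent, and let $S_j$ count the received ones on the support of $\mathbf c_j$. These counts are independent. The first is $\mathrm{Bin}(\ell,1-\varepsilon)$ and the others are $\mathrm{Bin}(\ell,\varepsilon)$. The ML decoder selects a largest count.

Fix $p\in(0,1)$. An error occurs if $S_1=\lfloor p\ell\rfloor$ and some other count equals $\lfloor p\ell\rfloor+1$. Stirling's formula and the inequality $1-(1-q)^{M-1}\ge\frac12\min\{1,(M-1)q\}$ give
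$$
\limsup_{d\to\infty}-\frac1d\ln P_e\le\frac12D(p\|1-\varepsilon)+\max_{0\le\rho\le1}\rho\Big[\frac12D(p\|\varepsilon)-r\Big].
$$
The objective is convex in $p$ and linear in $\rho$. Minimizing over $p$, exchanging minimum and maximum, and using (2) gives $\max_\rho[E(\rho)-\rho r]$. This matches (5). The exponent is positive for $r<E'(0)=\mathsf B+\mathsf C$.

If $r>\mathsf B+\mathsf C$, choose $p\in(1-\varepsilon,1)$ with $\frac12D(p\|\varepsilon)<r$. With probability tending to one, $S_1<p\ell$ and some other count exceeds $p\ell$. This proves Theorem 1(b). ∎

In the next two cases, $\eta$ is fixed, $\beta$ is sufficiently small in terms of $\varepsilon,A,\eta$, and then $n\to\infty$. Put
$$
\ell=\lceil(1+\eta/2)\beta n/2\rceil,
$$
so that $\ell\le\beta n$ for large $n$. Any set of words satisfying the weight and distance constraints extends to a greedy codebook.

#### ▷ Case 2: DKI with an Arbitrary Decoder

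Let $K=\lfloor e^{(1+\eta)(\mathsf B+\mathsf C)\beta n}\rfloor$ and $s=\lceil\eta\beta n/4\rceil$. A random word of weight $\ell$ shares at least $s$ ones with a fixed word of weight $\ell$ with probability at most
$$
\binom\ell s\Big(\frac\ell n\Big)^s\le\exp\Big(-\beta n\Big[\frac\eta4\ln\frac1\beta-\ln2\Big]\Big)<\frac1{2K}.
$$
We can therefore choose, one at a time, $2K$ words of weight $\ell\le nA$ such that any two share fewer than $\eta\beta n/4$ ones. Their distances exceed $\beta n$. Extend these words $\mathbf c_1,\dots,\mathbf c_{2K}$ to a greedy codebook.

We split them into two indistinguishable halves, using the truncation method of channel resolvability [14]. Write $W_j=W^n(\cdot|\mathbf c_j)$ and $W_0=W^n(\cdot|\mathbf 0)$. Set
$$
\Theta=e^{(1+3\eta/4)(\mathsf B+\mathsf C)\beta n},\qquad V_j=W_j\,\mathbf 1\{W_j\le\Theta W_0\}.
$$
Under $W_j$, the quantity $\ln(W_j/W_0)$ is a sum of $\ell$ independent, identically distributed bounded terms of mean $2(\mathsf B+\mathsf C)$. Hence $\|W_j-V_j\|_1=o(1)$ uniformly in $j$. Also, $\sum_{\mathbf y}V_j^2/W_0\le\Theta$.

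Take independent uniform signs $\xi_k$ and put $G=\sum_{k=1}^K\xi_k(V_{2k}-V_{2k-1})$. By Cauchy–Schwarz,
$$
\mathbb E\|G\|_1\le\Big(\sum_{\mathbf y}\frac{\mathbb E\,G(\mathbf y)^2}{W_0(\mathbf y)}\Big)^{1/2}\le\sqrt{2K\Theta}.
$$
Fix signs for which $\|G\|_1$ satisfies this bound. Let $\mathbb K$ be the $K$ messages with positive coefficient in $G$, and let $\mathbb K'$ be the other $K$. Every decoder satisfies
$$
1-e_1-e_2\le\frac1K\Big[\sum_{j\in\mathbb K}W_j(\mathscr T_{\mathbb K})-\sum_{j\in\mathbb K'}W_j(\mathscr T_{\mathbb K})\Big]\le\sqrt{\frac{2\Theta}K}+o(1)=o(1).
$$
This proves the first claim of Theorem 2(b). ∎

#### ▷ Case 3: DKI with a Union Decoder

Now let
$$
K=\lfloor e^{(1+\eta)\mathsf B\beta n}\rfloor,\qquad \Theta=e^{(1+3\eta/4)\mathsf B\beta n},\qquad m=\lfloor An\rfloor.
$$
Call a noise word $\mathbf z$ *typical* if the number $k$ of its ones in $[\![m]\!]$ satisfies $|k-\varepsilon m|\le n^{2/3}$. Let $N(\mathbf z)$ be the set of words of weight $2\ell$, supported in $[\![m]\!]$, that share exactly $\ell$ ones with $\mathbf z$. For typical $\mathbf z$,
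$$
\frac{|N(\mathbf z)|}{\binom m{2\ell}}=\frac{\binom k\ell\binom{m-k}\ell}{\binom m{2\ell}}
\ge\frac{4^\ell}{2\ell+1}\Big[\frac{(k-\ell)(m-k-\ell)}{m^2}\Big]^\ell
=e^{-2\ell(\mathsf B+O(\beta))-o(n)}\ge\frac1\Theta.
$$
Choose the integer $J$ with $n\Theta\le2^{-J}\binom m{2\ell}<2n\Theta$. Then $\mu(\mathbf z):=2^{-J}|N(\mathbf z)|\ge n$ for typical $\mathbf z$. Moreover,
$$
\begin{aligned}
\frac1n\ln\Big[2^{-J}\sum_{i\le\beta n}\binom mi\Big]
&\le2\mathsf B\beta+A\Big[H\Big(\frac\beta A\Big)-H\Big(\frac{(1+\eta/2)\beta}A\Big)\Big]+o(1)\\
&=-\frac\eta2\beta\ln\frac1\beta+O(\beta)+o(1).
\end{aligned} \tag{9}
$$
This is negative for small $\beta$ and large $n$. In particular, $J>0$.

Let $\mathcal L$ be the kernel of a uniformly random binary $J\times m$ matrix, padded with zeros to length $n$. Distinct nonzero words supported in $[\![m]\!]$ belong to $\mathcal L$ pairwise independently, each with probability $2^{-J}$. Thus, for typical $\mathbf z$,
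$$
\mathbb E\,\Big|\frac{|N(\mathbf z)\cap\mathcal L|}{\mu(\mathbf z)}-1\Big|\le n^{-1/2}.
$$
By this estimate, (9), the relation $2n\Theta=o(K)$ and Markov's inequality, some $\mathcal L$ has the following three properties.

1. Its minimum distance exceeds $\beta n$.
2. It has at most $K$ words of weight $2\ell$.
3. Put $\omega(\mathbf z,\mathbf x)=\Pr(\mathbf Z=\mathbf z)/\mu(\mathbf z)$ for typical $\mathbf z$ and $\mathbf x\in N(\mathbf z)\cap\mathcal L$, and $\omega=0$ otherwise. The $\mathbf z$-marginal of $\omega$ is within $o(1)$ of the law of $\mathbf Z$ in $\ell^1$.

The measure $\omega$ is invariant under $(\mathbf z,\mathbf x)\mapsto(\mathbf z\oplus\mathbf x,\mathbf x)$. Indeed, this map preserves $k$, the total weight of $\mathbf z$, and the relation $\mathbf x\in N(\mathbf z)$.

Extend $\mathcal L$ to a greedy codebook. By (4), it has more than $K$ words. Consider any union decoder, with sets $\mathbb T_{\mathbf c}$. Any collection of at most $K$ codewords other than $\mathbf c$ lies in a target set avoiding $\mathbf c$. The union of their decoding sets therefore has probability at most $e_2$ under $\mathbf c$. In particular,
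$$
W^n(\mathbb T_{\mathbf c}|\mathbf c)\ge1-e_1-e_2. \tag{10}
$$
Apply the same observation to the words of $\mathcal L$ at distance $2\ell$ from $\mathbf c\in\mathcal L$. Properties 2 and 3 give
$$
e_2\ge\sum_{\mathbf z,\mathbf x}\omega(\mathbf z,\mathbf x)\,\mathbf 1\{\mathbf c\oplus\mathbf z\in\mathbb T_{\mathbf c\oplus\mathbf x}\}-o(1).
$$
Average over $\mathbf c\in\mathcal L$ and substitute $\mathbf c'=\mathbf c\oplus\mathbf x$ and $\mathbf z'=\mathbf z\oplus\mathbf x$. Invariance of $\omega$, property 3 and (10) yield
$$
e_2\ge\frac1{|\mathcal L|}\sum_{\mathbf c'\in\mathcal L}W^n(\mathbb T_{\mathbf c'}|\mathbf c')-o(1)\ge1-e_1-e_2-o(1).
$$
This completes the proof of Theorem 2. ∎

## 4 Summary and Future Directions

Among binary codes of given size and minimum distance and of unrestricted length, orthogonal codes have the worst average-error exponent on the BSC. This raises the target rate guaranteed for the greedy codebooks of [1] from order $\beta^2$ to $(\mathsf B+\mathsf C)\beta$. That constant is optimal as $\beta\to0$, and union decoders reach only $\mathsf B$. Three questions are not settled here.

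- **Fixed relative distance.** Theorem 2 is sharp only to first order in $\beta$. The exact value of $\kappa^*(A,\beta)$ for fixed $\beta$ remains to be found.
- **Designed codebooks.** Our converses limit what distance and maximality imply. They are not upper bounds on the DKI capacity, where the codebook may be optimized.
- **Other channels.** Orthogonal codes are not always the worst. On the erasure channel their error vanishes as $d\to\infty$, whatever their size. It would be interesting to characterize the channels that satisfy an analogue of Lemma 1.

## Appendix A: Proof of the Three-Bit Inequality

Write bits as signs. Apart from $h,\rho,a_0,a_1,a_2$, lower-case letters in the appendices have local meanings. Put $\sigma=1-\rho$. We regard $h\ge0$ as a variable and define
$$
\Delta(Q,h)=F(Q)-bE(\rho),\qquad b=Q(X\ne X').
$$

Suppose that $\Delta(Q_0,h_0)<0$. For a sufficiently small $\eta>0$, the continuous function $\Delta(Q,h)+\eta h$ has a negative minimum over symmetric $Q$ and $h\in[0,h_0]$. Let $(Q,h)$ attain this minimum. Since $\Delta(Q,0)\ge0$, we have $h>0$, and therefore
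$$
\Delta(Q,h)<0,\qquad \partial_h\Delta(Q,h)<0. \tag{11}
$$
We show that the optimality conditions for $Q$ contradict (11).

**Step 1: Degenerate laws.** We have $b>0$ because $F\ge0$. If $b=1$, symmetry makes $X$ uniform and independent of $Y$. Then
$$
F\ge\ln(2\cosh h)-H(Y)\ge\Lambda(h)\ge E(\rho),
$$
contrary to (11). Hence $0<b<1$.

Consider the three classes $\{X=X'=1\}$, $\{X=X'=-1\}$ and $\{X\ne X'\}$, with probabilities $p_+$, $p_-$ and $b$. Put $P_\pm=Q(X=\pm1)=p_\pm+b/2$.

In each class of positive probability, $Y$ takes both values. To see this, fix the law of $(X,X')$. Then
$$
F+a_2H(Y|X,X')=-\mathbb E\ln W(Y|X)+a_0I(X;Y)-(a_1-a_0)H(Y|X)
$$
is convex in $Q_{Y|XX'}$. Mixing a fraction $\zeta$ of the uniform law into $Q_{Y|XX'}$ increases this expression by at most $O(\zeta)$. If $Y$ were constant on a class of positive probability, the same change would increase $H(Y|X,X')$ by order $\zeta\ln(1/\zeta)$. This would contradict minimality.

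**Step 2: Stationarity.** Define finite real parameters by
$$
\begin{aligned}
\mathbb EY&=\tanh t,&\mathbb E[Y|X\ne X']&=-\tanh w,\\
\mathbb E[Y|X=1]&=\tanh u,&\mathbb E[Y|X=-1]&=-\tanh v,\\
\mathbb E[Y|X=X'=1]&=\tanh u',&\mathbb E[Y|X=X'=-1]&=-\tanh v'.
\end{aligned}
$$
Changing all three signs preserves $\Delta$, so we may assume $t\ge0$.

The derivative of the negative entropy of a sign with respect to its mean is the inverse hyperbolic tangent of that mean. Stationarity in the three class means therefore gives
$$
a_1u+a_2u'=h+a_0t,\qquad a_1v+a_2v'=h-a_0t,\qquad \frac{a_1}2(u-v)-a_2w=a_0t. \tag{12}
$$
If $p_+=0$ or $p_-=0$, we use the corresponding equation as the definition of $u'$ or $v'$. Thus (12) holds in all cases. It implies $2w=v'-u'$. Setting $\Sigma=u'+w=v'-w$, we also obtain
$$
a_1(u+v)+2a_2\Sigma=2h. \tag{13}
$$
The law of total expectation gives
$$
\begin{gathered}
P_+\tanh u=p_+\tanh u'-\frac b2\tanh w,\qquad P_-\tanh v=p_-\tanh v'+\frac b2\tanh w,\\
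\tanh t=P_+\tanh u-P_-\tanh v.
\end{gathered} \tag{14}
$$
If $\Sigma\le0$, then (14) gives $u\le-w$ and $v\le w$, contradicting (13). Hence $\Sigma>0$. Since $0<b<1$, it follows that
$$
-w\le u<u',\qquad w\le v<v',\qquad -v<t<u. \tag{15}
$$
The four gaps
$$
\alpha=u-t,\qquad \alpha'=u'-u,\qquad \bar\alpha=v+t,\qquad \bar\alpha'=v'-v
$$
are therefore positive, and their sum is $2\Sigma$. Equations (12) become
$$
h-u=a_0\alpha+a_2\alpha',\qquad h-v=a_0\bar\alpha+a_2\bar\alpha'. \tag{16}
$$
Solving the first two equations of (14) gives
$$
\frac{P_+}{\cosh u}=\frac{b\sinh\Sigma}{2\cosh w\,\sinh\alpha'},\qquad
\frac{P_-}{\cosh v}=\frac{b\sinh\Sigma}{2\cosh w\,\sinh\bar\alpha'}. \tag{17}
$$
The third says that $P_+\sinh\alpha/\cosh u=P_-\sinh\bar\alpha/\cosh v$. Consequently,
$$
\frac{\sinh\alpha'}{\sinh\alpha}=\frac{\sinh\bar\alpha'}{\sinh\bar\alpha}. \tag{18}
$$

**Step 3: The ratio in (18) exceeds one.** Suppose instead that $\alpha'\le\alpha$. Then $u+w=\Sigma-\alpha'>0$, so $p_+>0$ by (14). For small $\zeta\ge0$, the law
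$$
Q^\zeta=\frac{Q-\zeta\,Q(\cdot\,|X=X'=1)}{1-\zeta}
$$
is symmetric and has the same support as $Q$.

The gradient of a conditional entropy with respect to the joint law is minus the logarithm of the conditional probability. Hence the derivative of $\Delta(Q^\zeta,h)$ at $\zeta=0$ is $\Delta(Q,h)-S$, where
$$
\begin{aligned}
S&=\mathbb E\big[-\ln W(Y|X)-a_0\ln Q(Y)+a_1\ln Q(Y|X)+a_2\ln Q(Y|X,X')\,\big|\,X=X'=1\big]\\
&=\Lambda(h)+a_0\Lambda(t)-a_1\Lambda(u)-a_2\Lambda(u').
\end{aligned}
$$
The terms linear in $Y$ cancel by (12). Minimality gives $S\le\Delta<0$.

We now show that $S\ge0$. Let $\nu=\delta_h+a_0\delta_t-a_1\delta_u-a_2\delta_{u'}$, a signed combination of point masses. It annihilates affine functions, so
$$
S=\int\Lambda''(s)G(s)\,ds,\qquad G(s)=\int(s-z)_+\,d\nu(z).
$$
By (15) and (16), $t<u<\min\{h,u'\}$. The function $G$ vanishes outside $[t,\max\{h,u'\}]$. On that interval it has at most three linear pieces, the first of which is increasing. It thus changes sign at most once, from positive to negative.

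Choose $s_0\ge t$ with $G\ge0$ to its left and $G\le0$ to its right. Since $t\ge0$ and $\Lambda''$ is positive and decreasing on $[0,\infty)$,
$$
S\ge\Lambda''(s_0)\int G=\frac{\Lambda''(s_0)}2\int(z-u)^2\,d\nu(z)
=\frac{\Lambda''(s_0)}2\big[(a_0\alpha+a_2\alpha')^2+a_0\alpha^2-a_2\alpha'^2\big].
$$
For $\alpha\ge\alpha'$, the bracket is at least $(\rho^2+a_0-a_2)\alpha'^2=0$. This contradicts $S<0$. Hence $\alpha'>\alpha$, and $\bar\alpha'>\bar\alpha$ by (18).

**Step 4: The derivative in $h$ is nonnegative.** Write
$$
\alpha=x-y,\qquad \alpha'=x+y,\qquad \bar\alpha=\bar x-\bar y,\qquad \bar\alpha'=\bar x+\bar y.
$$
All four new variables are positive, and $\Sigma=x+\bar x$. Relations (18) and (15) give
$$
\frac{\tanh y}{\tanh x}=\frac{\tanh\bar y}{\tanh\bar x},\qquad y\le\bar x,\qquad \bar y\le x. \tag{19}
$$
Define the positive numbers
$$
g=x+\rho y-\bar y,\qquad \bar g=\bar x+\rho\bar y-y,\qquad N=g+\bar g=\Sigma-\sigma(y+\bar y).
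$$
By (16), $h-u=\rho x+\rho^2y$ and $h-v=\rho\bar x+\rho^2\bar y$. Combining these with $u+v=\alpha+\bar\alpha$ and $2w=v'-u'$ gives
$$
h=\frac{(1+\rho)N}2,\qquad k:=\frac{1-\rho}{1+\rho}h=\frac{\sigma N}2,\qquad w=\frac{\sigma(\bar g-g)}2.
$$
Direct differentiation yields
$$
\partial_h\Delta=P_+(\tanh h-\tanh u)+P_-(\tanh h-\tanh v)-\frac b2\big[(1+\rho)\tanh h-\sigma\tanh k\big].
$$
Using (17), together with $h+k=N$ and $h-k=\rho N$, we obtain
$$
\frac{2\cosh h}b\,\partial_h\Delta
=\frac{\sinh\Sigma}{\cosh w}\Big[\frac{\sinh(\rho x+\rho^2y)}{\sinh(x+y)}+\frac{\sinh(\rho\bar x+\rho^2\bar y)}{\sinh(\bar x+\bar y)}\Big]-\frac{\sinh\rho N+\rho\sinh N}{\cosh k}.
$$
Let $\varphi(s)=\sinh(\rho s)/\sinh s$, with $\varphi(0)=\rho$. By Lemma 3 below, applied to each term in the bracket, the right side is at least
$$
\sinh N\,\Big[\frac{\varphi(g)+\varphi(\bar g)}{\cosh(\sigma(\bar g-g)/2)}-\frac{\varphi(0)+\varphi(N)}{\cosh(\sigma N/2)}\Big].
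$$
This is nonnegative by Lemma 2. It contradicts (11), and Lemma 1 follows. ∎

## Appendix B: Two Hyperbolic Inequalities

Keep $0<\rho<1$, $\sigma=1-\rho$ and $\varphi$ as above. For $s>0$, put
$$
\lambda(s)=-\frac{\varphi'(s)}{\varphi(s)}=\coth s-\rho\coth\rho s.
$$
Since $\sinh\rho s\le\rho\sinh s$,
$$
\lambda(s)-\sigma\tanh s=\frac1{\cosh s}\Big[\frac1{\sinh s}-\frac{\rho\cosh\sigma s}{\sinh\rho s}\Big]\le0. \tag{20}
$$

**Lemma 2.** *If $g,\bar g>0$ and $N=g+\bar g$, then*
$$
\frac{\varphi(g)+\varphi(\bar g)}{\cosh(\sigma(\bar g-g)/2)}\ge\frac{\varphi(0)+\varphi(N)}{\cosh(\sigma N/2)}.
$$

*Proof.* Differentiate $\varphi(s)\sinh s=\sinh\rho s$ twice and use (20). This gives
$$
\varphi''=(\rho^2-1+2\lambda\coth s)\,\varphi\le\sigma^2\varphi.
$$
For $0\le s\le N/2$, let $\psi(s)=\varphi(N/2-s)+\varphi(N/2+s)$. Then $\psi'(0)=0$ and $\psi''\le\sigma^2\psi$. The function $\psi'\cosh\sigma s-\sigma\psi\sinh\sigma s$ therefore starts at zero and is nonincreasing. Hence $\psi(s)/\cosh\sigma s$ is nonincreasing. Comparing $s=|\bar g-g|/2$ with $s=N/2$ proves the claim. ∎

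**Lemma 3.** *Let $x,\bar x,y,\bar y>0$ satisfy (19). With $\Sigma=x+\bar x$ and $N=\Sigma-\sigma(y+\bar y)$,*
$$
\frac{\sinh(\rho x+\rho^2y)}{\sinh(x+y)}\ge\varphi(x+\rho y-\bar y)\,\frac{\sinh N}{\sinh\Sigma}.
$$

*Proof.* Put $q=x+y$ and $z=x+\rho y=q-\sigma y$, so that $z>\bar y$. Using in turn (20), convexity of $\Lambda$, and $z\le q$, we get
$$
\frac{\varphi(z)}{\varphi(z-\bar y)}\ge\Big(\frac{\cosh(z-\bar y)}{\cosh z}\Big)^\sigma\ge\frac{\cosh(z-\sigma\bar y)}{\cosh z}\ge\frac{\cosh(q-\sigma\bar y)}{\cosh q}.
$$
Since $\sinh\rho z=\varphi(z)\sinh z$, it suffices to prove
$$
\frac{\sinh(q-\sigma y)\cosh(q-\sigma\bar y)}{\sinh q\,\cosh q}\ge\frac{\sinh N}{\sinh\Sigma}. \tag{21}
$$
Let $\tau=\tanh\sigma y$ and $\bar\tau=\tanh\sigma\bar y$. After division by $\cosh\sigma y\,\cosh\sigma\bar y$, the two sides of (21) are
$$
1+\tau\bar\tau-\tau\coth q-\bar\tau\tanh q\qquad\text{and}\qquad 1+\tau\bar\tau-(\tau+\bar\tau)\coth\Sigma.
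$$
Thus (21) is equivalent to $\bar\tau/\tau\ge\tanh(\Sigma-q)/\tanh q$. As $\Sigma-q=\bar x-y\ge0$ and $q\ge x$, it is enough to show
$$
\frac{\bar\tau}\tau\ge\frac{\tanh(\bar x-y)}{\tanh x}. \tag{22}
$$
We use the identity
$$
\sigma\frac{d}{d\sigma}\ln\frac{\bar\tau}\tau=\frac{2\sigma\bar y}{\sinh2\sigma\bar y}-\frac{2\sigma y}{\sinh2\sigma y},
$$
and the fact that $s/\sinh s$ is decreasing.

If $\bar y\ge y$, the ratio $\bar\tau/\tau$ is at least its value at $\sigma=1$. By (19), that value is $\tanh\bar x/\tanh x$, and (22) follows.

If $\bar y<y$, the ratio is at least its limit $\bar y/y$ at $\sigma=0$. In this case $y\le\bar x<x$. We have $\sinh(x-\bar x+y)\ge e^y\sinh(x-\bar x)$ and $\cosh\bar x\ge\cosh(\bar x-y)\cosh y$. Together with (19), these give
$$
\begin{aligned}
1-\frac{\tanh(\bar x-y)}{\tanh x}
&=\frac{\sinh(x-\bar x+y)}{\sinh x\,\cosh(\bar x-y)}
\ge e^y\cosh y\,\Big(1-\frac{\tanh\bar x}{\tanh x}\Big)\\
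&=\frac{e^y\cosh y\,\sinh(y-\bar y)}{\sinh y\,\cosh\bar y}\ge1-\frac{\bar y}y.
\end{aligned}
$$
The last step uses $\sinh y\le ye^y$. This proves (22) in the second case. ∎
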